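# The Deletion Threshold of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yoshida proved that spectral clustering has low average sensitivity on well-clustered graphs, provided that the degrees are at least logarithmic and only a small fraction of the edges is deleted. We ask how many edges can be missing before the spectral partition is lost. Let $G$ be any nearly $\Delta$-regular graph with an eigengap and a delocalized Fiedler vector. We allow either $\Delta\to\infty$, however slowly, or a fixed $\Delta\ge3$ with few short cycles. Let $\zeta$ be the larger root of $\zeta+(\Delta-1)/\zeta=\Delta-\lambda_2$, and let $p_c=1-(\Delta-1)/\zeta^2$.

We give a polynomial-time algorithm that, after each edge is deleted with probability $p<p_c$, finds a vector whose squared correlation with the Fiedler vector of $G$ is at least $1-\frac{p(1-p_c)}{(1-p)p_c}-\varepsilon$. This yields average sensitivity bounds up to $p_c$, and the method extends to $k$ clusters. For growing degree, no algorithm tolerates more deletions in the worst case. The proof combines interlacing polynomials with concentration of measure, and needs no generative model for $G$.

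## 1 Introduction

Spectral clustering partitions a graph using the low eigenvectors of its Laplacian. The graph at hand is usually an incomplete record of the graph of interest, so one wants to know how much of the answer survives when edges are missing.

Peng and Yoshida [27] made this question precise. They fix an arbitrary graph $G$, delete each edge independently with probability $p$, and study the *$p$-average sensitivity*, the expected distance between the two outputs. For two clusters they bound it by $O(\lambda_2\Delta n/\lambda_3^2+1)$, where the $\lambda_i$ are the Laplacian eigenvalues. They assume that $\lambda_3\ge\max\{24p\Delta,48\log n\}$ and that the deletions are unlikely to disconnect $G$. Three questions remain.

- What happens when the degree is below $\log n$, and in particular when it is bounded?
- How large can $p$ be?
- How does the sensitivity depend on $p$? Their bound does not involve $p$. Their experiments show roughly linear growth in $p$, and an abrupt loss of stability as the clusters weaken.

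The first two questions require a different algorithm. For fixed $\Delta$ and $p>0$, the deletions isolate $\Omega(n)$ vertices, which fill the kernel of the Laplacian. The usual remedy for sparse graphs is the Bethe Hessian [29], but it too has spurious eigenvectors when $G$ is arbitrary. Suppose that $G$ is covered by disjoint cliques of size $\Delta/10$, that $\Delta$ grows slowly, and that $1-p=\Theta(1/\Delta)$. Then $n^{1-o(1)}$ of the cliques survive as intact components, and each contributes a negative eigenvalue.

### 1.1 Our contributions

We address the three questions for nearly regular graphs. If $\Delta\to\infty$, we assume nothing about the local structure of $G$. If $\Delta$ is fixed, we assume that $G$ has few short cycles. The answer is governed by

$$p_c=1-\frac{\Delta-1}{\zeta^2},\qquad \theta=\frac{p/(1-p)}{p_c/(1-p_c)},\qquad\text{where }\ \zeta+\frac{\Delta-1}{\zeta}=\Delta-\lambda_2,\quad \zeta>\sqrt{\Delta-1}.$$

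From the damaged graph, our algorithm recovers the Fiedler vector of $G$ with squared correlation at least $1-\theta-\varepsilon$ (Theorem 5.1). When that vector is close to the indicator of a bisection, the average sensitivity is at most about $\theta n$. This bound is linear in $p$ for small $p$, and reaches the trivial value $n$ exactly at $p_c$.

Three classical thresholds are special cases of $p_c$.

- If $\lambda_2=0$, then $1-p_c=1/(\Delta-1)$, the percolation threshold.
- If $\Delta-\lambda_2$ decreases to the Ramanujan value $2\sqrt{\Delta-1}$, then $p_c$ decreases to $0$.
- If $\Delta\to\infty$, then $p<p_c$ becomes $(1-p)(\Delta-\lambda_2)^2>\Delta$, the Kesten–Stigum condition.

In the last regime no algorithm can pass $p_c$ (Theorem 7.1). Theorem 6.1 treats $k$ clusters.

> The Kesten–Stigum threshold can be reached without a random graph model. The graph may be chosen by an adversary, as long as the missing edges are random.

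The main step is Theorem 4.1. It says that, on vectors with bounded entries, the Bethe Hessian of the damaged graph behaves like a shifted Laplacian of $G$. The clique example shows that the corresponding operator inequality typically fails. We show with interlacing polynomials that, up to small corrections, it nevertheless holds with probability at least $e^{-\varepsilon n}$. Its consequence for bounded vectors is exponentially concentrated, and therefore holds with high probability.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 collects tools. Section 4 proves the theorem on the Bethe Hessian. Sections 5 and 6 apply it to two and to $k$ clusters. Section 7 gives the lower bound, and Section 8 lists what remains open.

## 2 Related Work

Average sensitivity was introduced by Varma and Yoshida [32]. See [16] for later stable algorithms for cuts. Spectra of random subgraphs of an arbitrary graph were studied in [5, 26], for surviving degrees that are at least logarithmic. The Grothendieck argument of Guédon and Vershynin [13] works at bounded surviving degree, but loses a constant factor in that degree. Alon, Benjamini and Stacey [1] located the percolation threshold of high-girth expanders. Kapralov, Trevisan and Wrzos-Kaminska [15] recover cuts from random subgraphs of the hypercube.

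For the two-community block model, the Kesten–Stigum threshold was predicted in [7] and established in [19, 24, 25]; see also [2]. The closest result to ours is due to Stephan and Massoulié [31], who reach the threshold for inhomogeneous random graphs. They require the expected adjacency matrix to have rank $n^{o(1)}$ and entries at most $n^{-1+o(1)}$. For edge deletion, this means that $G$ itself has rank $n^{o(1)}$ and degree $n^{1-o(1)}$. We allow full rank and degree $3$. Our correlation bound has the same form as theirs for block models when $\Delta\to\infty$.

The Bethe Hessian was proposed for clustering in [29]. The idea of tuning its parameter until the informative eigenvalue crosses zero is from [6]. Dong and McKenzie [9] prove that its eigenvectors achieve weak recovery in block models. Recovery that is robust to adversarial edges was obtained for block models in [8, 22, 14]. Mohanty, Raghavendra and Wu [22] build Bethe Hessian test vectors from non-backtracking walks of constant length, and Section 4.4 adapts that idea. Hopkins et al. [14] combine the Bethe Hessian with a semidefinite program, as we do.

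Interlacing families and the multivariate barrier method are due to Marcus, Spielman and Srivastava [17, 18]. They are normally used to show that a probability is nonzero [30]. Lemma 3.3 is a quantitative version. Amplifying a small probability by concentration goes back to Frieze [11]. Mohanty and Rajaraman [23] use determinants in a different way, to bound spectral radii up to constant factors.

## 3 Preliminaries

Asymptotic notation refers to a sequence of graphs $G=(V,E)$ with $n\to\infty$ vertices, $m$ edges and degrees at most $\Delta$. Both $\Delta$ and $p$ may vary with $n$, and "w.h.p." means with probability $1-o(1)$.

For a symmetric matrix $T$, we write $\|T\|$ for the spectral norm, $\|T\|_*$ for the trace norm, and $|T|_1=\sum_{u,v}|T_{uv}|$. The principal submatrix on $S$ is $T[S]$, and an edge is viewed as a two-element set. We let $\mathrm{clip}(y)=\max\{-1,\min\{1,y\}\}$.

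### 3.1 Average Sensitivity

Let $F$ contain each edge independently with probability $p$, and put $H=G-F$ and $q=1-p$. Following [27], the distance between two $k$-partitions is $d_{\rm size}(\mathcal P,\mathcal Q)=\min_\pi\sum_i|P_i\triangle Q_{\pi(i)}|$. For bipartitions given by sets $S,T$ with $\pm1$ indicator vectors $\chi_S,\chi_T$,

$$d_{\rm size}(S,T)=n-|\langle\chi_S,\chi_T\rangle|.$$

The *$p$-average sensitivity* of an algorithm $\mathcal A$ is the expectation over $F$ of the distance between $\mathcal A(G)$ and $\mathcal A(H)$. For a randomized algorithm, this distance is the least expected $d_{\rm size}$ over couplings of the two outputs [32].

### 3.2 Spectral Graph Theory

Let $\mathcal L=(D_G-A_G)/\Delta$. Its eigenvalues are $\nu_i=\lambda_i/\Delta$ in increasing order, with unit eigenvectors $\mathbf v_i$, where $\mathbf v_1=\mathbf 1/\sqrt n$. For $\nu\ge0$ with $\Delta(1-\nu)>2\sqrt{\Delta-1}$, let $\zeta(\nu)$ be the larger root of $\zeta+(\Delta-1)/\zeta=\Delta(1-\nu)$. Define

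$$p_c(\nu)=1-\frac{\Delta-1}{\zeta(\nu)^2},\qquad \theta(\nu)=\frac{p\,(1-p_c(\nu))}{(1-p)\,p_c(\nu)}.$$

The *Bethe Hessian* of a graph $J$, for $0\le t<1$, is

$$M_J(t)=I+\frac{t^2D_J-tA_J}{1-t^2}=I+\sum_{e\in J}B_e(t),\qquad B_e(t)[e]=\frac1{1-t^2}\begin{pmatrix}t^2&-t\\-t&t^2\end{pmatrix},$$

where $B_e(t)$ is supported on $e\times e$. The nonzero eigenvalues of $B_e(t)$ are $t/(1-t)$ and $-t/(1+t)$. We have

$$(M_J(t)z)_u=z_u-\frac t{1-t^2}\sum_{v\sim u}(z_v-tz_u).\tag{1}$$

If $J$ is a forest, (1) gives $(M_J(t)^{-1})_{uv}=t^{\mathrm{dist}(u,v)}$. By continuity in $t$, it follows that $M_J(t)\succ0$.

### 3.3 Expected Characteristic Polynomials

A random symmetric matrix $X$ is *admissible* if it is a deterministic matrix plus $\sum_j\mathbf r_j\mathbf r_j^\top$, where the $\mathbf r_j$ are independent and finitely supported. If $\xi$ is a Bernoulli variable, then $\xi B_e(t)$ is admissible. Indeed, writing $B_e(t)=\mathbf a\mathbf a^\top-\mathbf b\mathbf b^\top$, it equals $-\mathbf b\mathbf b^\top$ plus either $\mathbf a\mathbf a^\top$ or $\mathbf b\mathbf b^\top$.

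A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use two known facts.

- For admissible $X$ and fixed vectors $y_i$, the polynomial $\mathbb E\det(xI+X+\sum_iz_iy_iy_i^\top)$ is stable [18, Section 4]. It is affine in each $z_i$.
- A multi-affine stable polynomial $P$ satisfies $\partial_iP\,\partial_jP\ge P\,\partial_i\partial_jP$ at every real point [3].

In particular, $f_X(x):=\mathbb E\det(xI+X)=\prod_i(x+\ell_i)$ with real $\ell_i$. We call the $\ell_i$ the *pseudo-eigenvalues* of $X$, and call $X$ *positive* if they are all positive. Define

$$\Gamma_X=\frac{\mathbb E\,\mathrm{adj}X}{\mathbb E\det X},\qquad \Psi_e(X)=\frac{\mathbb E\det X[V\setminus e]}{\mathbb E\det X},\qquad \mathrm{def}_e(X)=\det\Gamma_X[e]-\Psi_e(X).$$

For deterministic $X$, we have $\Gamma_X=X^{-1}$, and the *defect* $\mathrm{def}_e(X)$ is zero. If $K$ is supported on $e\times e$, then

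$$\det(X+K)=\det X+\mathrm{tr}(K\,\mathrm{adj}X)+\det K[e]\,\det X[V\setminus e].\tag{2}$$

The next two lemmas are consequences of stability, proved in Appendix A.

**Lemma 3.1.** *Let $X$ be admissible and let $K$ be deterministic and symmetric.*

1. *$y^\top\Gamma_{xI+X}\,y=\sum_ic_i/(x+\ell_i)$, where $c_i\ge0$ and $\sum_i c_i=\|y\|^2$. Also $\mathrm{tr}\,\Gamma_{xI+X}=\sum_i1/(x+\ell_i)$.*
2. *The pseudo-eigenvalues of $X+yy^\top$, and those of $X[V\setminus\{u\}]$, interlace those of $X$. Adding $K$ moves the ordered pseudo-eigenvalues by at most $\|K\|_*$ in total.*
3. *If $X$ is positive and $K\succeq0$, then $X+K$ is positive and $0\preceq\Gamma_{X+K}\preceq\Gamma_X$.*

**Lemma 3.2.** *Let $X$ be positive.*

1. *Let $P=\mathbb E\det(X+\sum_{i=1}^3z_iy_iy_i^\top)$. Put $\Phi_i=\partial_iP/P$, $\Phi_{ij}=\partial_i\partial_jP/P$ and $C_{ij}=\Phi_i\Phi_j-\Phi_{ij}=-\partial_j\Phi_i$. At $z=0$ these are all nonnegative, and*
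$$0\le-\partial_3\Phi_{12}\le\big(\max\{\Phi_1,\Phi_2\}+\sqrt{C_{12}}\big)(C_{13}+C_{23}).$$
2. *$0\le\mathrm{def}_e(X)\le\det\Gamma_X[e]$. If the diagonal entries of $\Gamma_X[e]$ are at most $1$ and $K\succeq0$ is deterministic, then*
$$|\mathrm{def}_e(X)-\mathrm{def}_e(X+K)|\le2\,\mathrm{tr}\,(\Gamma_X-\Gamma_{X+K})[e].$$

The following inequality is what turns positivity into a probability bound.

**Lemma 3.3.** *If $X$ is positive, then $\mathbb E[\det X\cdot\mathbf 1\{X\succ0\}]\ge\mathbb E\det X$.*

*Proof.* We use induction on the number of random summands. The deterministic case is clear. Let $X_j$ be $X$ conditioned on the $j$-th value of the first summand. It suffices to prove the inequality for each $X_j$, and it is trivial if $f_{X_j}(0)\le0$.

Suppose that $f_{X_j}(0)>0$. Every convex combination of $f_X$ and $f_{X_j}$ is the polynomial of an admissible matrix, so it is monic and real-rooted. It is also positive at $0$. Hence no root crosses $0$ along this segment. So $X_j$ is positive, and the induction hypothesis applies. ∎

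**Lemma 3.4.** *Let $X$ be a deterministic diagonal matrix plus independent matrices supported on the blocks $e\times e$, for $e\in J$. In the power series $\log\mathbb E\det(I+\mathrm{diag}(y)X)$, the coefficient of a monomial with support $S$ depends only on the law of $X[S]$. It vanishes unless $J[S]$ is connected.*

*Proof.* Set $y_u=0$ for $u\notin S$. The expected determinant then factors over the components of $J[S]$. ∎

### 3.4 Other Tools

Lidskii's inequality gives $|\mathrm{tr}\,\phi(X+K)-\mathrm{tr}\,\phi(X)|\le\mathrm{Lip}(\phi)\|K\|_*$ for symmetric matrices.

If a function $\Theta(H)$ changes by at most $c_0$ when one edge changes, then the Bernstein form of the bounded differences inequality [20] gives

$$\Pr[|\Theta-\mathbb E\Theta|\ge s]\le2\exp\Big(-\frac{s^2}{2c_0^2qm+2c_0s/3}\Big).\tag{3}$$

Vectors $x_1,\dots,x_j\in[-1,1]^n$ form a *$c$-negative frame* for $T$ if every combination $x=\sum_i s_ix_i$ satisfies $x^\top Tx\le-cn\|s\|^2$. The next lemma uses the rounding of Charikar and Wirth [4], and is proved in Appendix A.

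**Lemma 3.5.** *For all $j,C,c>0$ there are $c'>0$ and a randomized polynomial-time procedure with the following property. Given $T$ with $|T|_1\le Cn$, it either fails or returns a $c'$-negative frame of size $j$. It succeeds w.h.p. if a $c$-negative frame of size $j$ exists.*

## 4 The Bethe Hessian under Edge Deletion

Given $\nu$, define

$$a=\frac1{\zeta(\nu)},\qquad t=\frac aq,\qquad N_\nu=\frac{1-a^2}{a\Delta}\,M_H(t).$$

The matrix $N_\nu$ can be computed from $H$, $\Delta$ and $q$. This section shows that it can stand in for $\mathcal L-\nu I$. The hypotheses are stated in Section 4.1.

**Theorem 4.1.** *Suppose that Assumption 4.2 holds.*

*(a) Let $Y\preceq\mathcal L-\nu I$ be deterministic, with rank $o(n)$ and norm $O(1)$. Then w.h.p.*
$$z^\top N_\nu z\ge z^\top Yz-o(n)\qquad\text{for all }z\in[-1,1]^n.$$

*(b) For every $\varepsilon>0$ there are a constant $K=K(\varepsilon,\gamma,C)$ and a linear map $Z$, depending on $H$, with $\|Zy\|_\infty\le K\|y\|_\infty$. For each deterministic $y\in[-1,1]^n$ with $y^\top(\mathcal L-\nu I)y\le0$, the vector $z=Zy$ w.h.p. satisfies*
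$$z^\top N_\nu z\le y^\top(\mathcal L-\nu I)y+\varepsilon n,\qquad(1-\theta(\nu))\|z\|^2\le\|y\|^2+\varepsilon n,\qquad|\langle z-y,\mathbf 1\rangle|\le\varepsilon n.$$

We prove (a) in Sections 4.2 and 4.3, and (b) in Section 4.4.

### 4.1 Assumptions

**Assumption 4.2.** For constants $\gamma,C>0$:

- (i) $\Delta\ge3$, all degrees lie in $[(1-o(1))\Delta,\Delta]$, and for each fixed $\ell$ there are $o(n\Delta^\ell)$ cycles of length $\ell$;
- (ii) $\zeta(\nu)$ is defined and $1-p\ge(1+\gamma)(1-p_c(\nu))$;
- (iii) $q\Delta\le C$.

*Plausibility of the assumptions.* There are at most $n\Delta^{\ell-1}$ cycles of length $\ell$, so the cycle condition is automatic when $\Delta\to\infty$. For fixed $\Delta$ it holds for graphs of growing girth, and w.h.p. for random regular graphs. Condition (iii) can be enforced by deleting more edges.

Put $b=qt^2$ and $\sigma^2=b(\Delta-1)$. Then

$$\sigma^2=\frac{1-p_c(\nu)}q\le\frac1{1+\gamma},\qquad t=\frac{\sigma^2\zeta}{\Delta-1}\le\sigma^2,\qquad1\le a\Delta\le C.$$

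The definition of $\zeta$ gives

$$\frac{1-a^2}{a\Delta}M_G(a)=\mathcal L-\nu I+(1-a)(I-D_G/\Delta).\tag{4}$$

The last term is positive semidefinite and has norm $o(1)$. Let $W=-\frac{a\Delta}{1-a^2}Y$. Then $M_G(a)+W\succeq0$, and part (a) asks us to show that $z^\top(M_H(t)+W)z\ge-o(n)$.

By passing to subsequences, we may assume that $t$ and $\sigma$ converge and that one of the following cases holds.

- **Case I.** $\Delta\to\infty$. Then $q,a,b=O(1/\Delta)$, and $\|aA_G\|_*\le an\sqrt\Delta=o(n)$.
- **Case II.** $\Delta$ is constant, $G$ is regular, and $G$ has $o(n)$ cycles of each length.

### 4.2 The Expected Characteristic Polynomial

Let $H'$ retain each edge of $G$ independently with probability $r=q(1-t^2)/(1-b)$. In this subsection, $\xi_e$ indicates the event $e\in H'$. For a subgraph $J$ with $|J|$ edges,

$$\Pr[H'=J]=\Pr[H=J]\,(1-t^2)^{|J|}(1-b)^{-m}.\tag{5}$$

Our goal here is the following lemma.

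**Lemma 4.3.** *There is a deterministic $R\succeq0$ with $|R|_1=o(n)$ such that $X^*=M_{H'}(t)+W+R$ is positive. Moreover, $f_{X^*}(x)\ge(1-b)^{-m}e^{-o(n)}$ for every fixed $x>0$.*

We start from $M_G(a)+W$ and replace each $B_e(a)$ by $\xi_eB_e(t)$, one edge at a time. The matrix $\Gamma$ serves as a barrier. Let

$$\Sigma=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad\kappa=\frac{b-a^2}{1-b}=O(1/\Delta),$$

and let $\Sigma_e^{-1}$ denote $\Sigma^{-1}$ placed in the block $e\times e$. The first claim says that a replacement needs only a small correction when $\Gamma_X[e]\preceq\Sigma$ and the defect is small.

**Claim 4.4.** *Let $X$ be positive and independent of $\xi_e$. Suppose that $s\ge0$ satisfies*
$$\|\Sigma^{-1/2}\Gamma_X[e]\Sigma^{-1/2}\|+\sqrt{\mathrm{def}_e(X)/\det\Sigma}\le1+s.$$
*Then $X^+=X+\xi_eB_e(t)-B_e(a)+\kappa s\Sigma_e^{-1}$ is positive, and $\Gamma_{X^+}\preceq\Gamma_X$.*

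*Proof.* Let $K_0=(\xi_eB_e(t)-B_e(a))[e]$. Using $r/(1-t^2)=q/(1-b)$, we compute

$$\mathbb EK_0=\frac1{1-b}\begin{pmatrix}b&-a\\-a&b\end{pmatrix}-B_e(a)[e]=\kappa\Sigma^{-1},\qquad\mathbb E\det K_0=\frac{a^2}{1-a^2}-\frac b{1-b}=-\frac\kappa{\det\Sigma}.$$

Thus $K=K_0+\kappa s\Sigma^{-1}$ has $\mathbb EK=\kappa(1+s)\Sigma^{-1}$ and $\mathbb E\det K=-\kappa'/\det\Sigma$, where $\kappa'=\kappa-2\kappa^2s-\kappa^2s^2\le\kappa$.

Choose $y_1,y_2$ supported on $e$ with $y_1y_1^\top+y_2y_2^\top=\Sigma_e^{-1}$ and $y_1^\top\Gamma_Xy_2=0$. In the notation of Lemma 3.2, $\Phi_1$ and $\Phi_2$ are the eigenvalues of $\Sigma^{-1/2}\Gamma_X[e]\Sigma^{-1/2}$. Also $\Phi_{12}=\Psi_e/\det\Sigma$ and $C_{12}=\mathrm{def}_e(X)/\det\Sigma$. By (2),

$$\rho:=\frac{\mathbb E\det X^+}{\mathbb E\det X}=1+\kappa(1+s)(\Phi_1+\Phi_2)-\kappa'\Phi_{12}.$$

With $y_1,y_2$ fixed, this identity persists when the same deterministic matrix is added to $X$ and $X^+$.

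After adding $xI$ with $x\ge0$, we still have $\Phi_2\le1+s$. Hence $0\le\Phi_{12}\le\Phi_1\Phi_2\le(1+s)\Phi_1$, and $\rho\ge1$. So $f_{X^+}$ has no root in $[0,\infty)$, and $X^+$ is positive.

For any direction $y_3$, Lemma 3.2(1) gives

$$-\partial_3\rho=\kappa(1+s)(C_{13}+C_{23})-\kappa'(-\partial_3\Phi_{12})\ge0.$$

Therefore $y_3^\top\Gamma_{X^+}y_3=y_3^\top\Gamma_Xy_3+\partial_3\rho/\rho\le y_3^\top\Gamma_Xy_3$. ∎

The second claim says that any fixed shift makes almost all defects small.

**Claim 4.5.** *Let $U\subseteq E$, and let $X=W+X_1+\sum_{e\notin U}\xi_eB_e(t)$ be positive. Suppose that $X_1$ is deterministic, has norm $O(1)$, and is supported on the diagonal and the edges of $G$. Then $\sum_{e\in U}\mathrm{def}_e(X+\delta I)=o(m)$ for every fixed $\delta>0$.*

*Proof.* Write $C_{uv}$ for the quantity $C_{12}$ in the coordinate directions $u,v$. For $e=\{u,v\}$ and a positive matrix, $0\le\mathrm{def}_e=C_{uv}-\Gamma_{uv}^2\le C_{uv}$.

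In Case I, the sum is at most $\sum_{u,v}C_{uv}=-(\log f_X)''(\delta)\le n/\delta^2=o(m)$.

In Case II, we first treat large shifts and then continue analytically. The function $\Psi_e$ is the product of $\Gamma_{uu}$ and the $vv$ entry of $\Gamma$ for the submatrix on $V\setminus\{u\}$. By Lemma 3.1 and polarization, every admissible matrix therefore satisfies

$$|\mathrm{def}_e(xI+X)|\le3/\mathrm{dist}(-x,[\ell_{\min},\ell_{\max}])^2\qquad(x\in\mathbb C).\tag{6}$$

Let $X'=X-W$, and let the constant $\Lambda$ bound the norms of all realizations of $X$ and $X'$.

*Large shifts of $X'$.* Suppose that $e=\{u,v\}\in U$ lies on no cycle of length at most $g$. Obtain $X''$ from $X'$ by setting the deterministic entries $uv$ and $vu$ to zero. Lemma 3.4, applied to $G-e$, gives $C_{uv}(xI+X'')=O(x^{-g})$ as $x\to\infty$. The same then holds for $\mathrm{def}_e(xI+X'')$.

By (2), the product $(\mathbb E\det X)^2\,\mathrm{def}_e(X)$ is unchanged when a deterministic matrix supported on $e\times e$ is added. So $\mathrm{def}_e(xI+X')$ also vanishes to order at least $g$ at infinity. By (6) and the Schwarz lemma, it is at most $3\cdot2^{-g}$ for $x\ge2\Lambda+2$. Since $g$ is arbitrary, $\sum_{e\in U}\mathrm{def}_e(xI+X')=o(m)$ for such $x$.

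*Restoring $W$.* Write $W=W_+-W_-$ with positive and negative parts. For these $x$, both $xI+X$ and $xI+X'$ have pseudo-eigenvalues at least $1$. Adding $W_-$ to the first and $W_+$ to the second yields the same matrix. By interlacing, each addition lowers $\mathrm{tr}\,\Gamma$ by at most $\mathrm{rank}\,W=o(n)$. Lemma 3.2(2) now gives $\sum_{e\in U}\mathrm{def}_e(xI+X)=o(m)$.

*Small shifts.* By (6), the analytic functions $m^{-1}\sum_{e\in U}\mathrm{def}_e(xI+X)$ are locally uniformly bounded on $\mathrm{Re}\,x>0$. They tend to zero on $[2\Lambda+2,\infty)$. By Vitali's theorem, they tend to zero at $x=\delta$. ∎

*Proof of Lemma 4.3.* Fix a small $\varepsilon>0$, and let $X_0=M_G(a)+W+\varepsilon I\succeq\varepsilon I$. Call an edge $e$ *good* if $X_0^{-1}[e]\preceq\Sigma$.

*Step 1: all but $o(m)$ edges are good.* A symmetric matrix of trace norm $o(n)$ has $e$-block $o(1)$ for all but $o(m)$ edges $e$. In Case I, this applies to $X_0^{-1}-(1+\varepsilon)^{-1}I$. Since $\Sigma\to I$, the assertion follows.

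In Case II, take a large constant $\Lambda$ and a polynomial $P$ within $\eta$ of $1/x$ on $[\varepsilon,\Lambda]$. The matrix $P(X_0)-P(M_G(a)+\varepsilon I)$ has bounded norm and rank $o(n)$. For almost all $e$, a large ball $T$ around $e$ is a tree, and then $P(M_G(a)+\varepsilon I)[e]=P(M_T(a)+\varepsilon I)[e]$. So for almost all $e$, the block $X_0^{-1}[e]$ is within $2\eta+o(1)$ of

$$(M_T(a)+\varepsilon I)^{-1}[e]\preceq(1+\varepsilon/\Lambda)^{-1}M_T(a)^{-1}[e]=(1+\varepsilon/\Lambda)^{-1}\Sigma.$$

Taking $\eta$ small proves the assertion.

*Step 2: replacing the edges.* Start with $X=X_0$. To *process* an edge means to apply Claim 4.4 to it with the least allowed $s$. While more than $\varepsilon m$ good edges are unprocessed, do the following.

- If one of them has $\mathrm{def}_e(X)\le\varepsilon^2$, process it.
- Otherwise, add $\varepsilon^5I$ to $X$.

Then process all remaining edges. Throughout, $X$ stays positive and $\Gamma_X$ never increases. In particular, $\Gamma_X[e]\preceq\Sigma$ for every good edge.

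Before a shift, the defects of the unprocessed good edges sum to more than $\varepsilon^3m$. After it, they sum to $o(m)$ by Claim 4.5. That estimate is uniform over the steps, because the claim holds for every sequence of matrices. By Lemma 3.2(2), the shift lowers $\mathrm{tr}\,\Gamma_X$ by at least $(\varepsilon^3-o(1))m/(2\Delta)\ge\varepsilon^3n/5$. Initially $\mathrm{tr}\,\Gamma_X\le n/\varepsilon$. So there are at most $5\varepsilon^{-4}$ shifts, and together they add at most $5\varepsilon I$.

Edges processed in the loop have $s=O(\varepsilon)$. The at most $\varepsilon m$ other good edges have $s\le1$, and the $o(m)$ remaining edges have $s=O(1/\varepsilon)$. Since $\kappa m=O(n)$, the final matrix is $M_{H'}(t)+W+R$ with $R\succeq0$ and $|R|_1=O(\varepsilon n)$. All choices depend only on expectations, so $R$ is deterministic. Letting $\varepsilon\to0$ slowly gives $|R|_1=o(n)$.

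*Step 3: the value.* By Lemma 3.1(2), $X^*$ and $M_{H'}(t)$ have the same limiting distribution of pseudo-eigenvalues. Write

$$M_{H'}(t)=\bar M+\sum_e(\xi_e-r)B_e(t),\qquad\bar M=I+\frac{bD_G-aA_G}{1-b}.$$

Applying (2) edge by edge gives, for deterministic $T$,

$$\mathbb E\det\Big(T+\sum_e(\xi_e-r)B_e(t)\Big)=\sum_{\mathcal M}(-w)^{|\mathcal M|}\det T[V\setminus V(\mathcal M)],\qquad w=\frac{b-a^2}{(1-b)^2}.\tag{7}$$

Here $\mathcal M$ ranges over the matchings of $G$. The same formula holds for principal submatrices.

In Case I, $\|\bar M-(1+\sigma^2)I\|_*=o(n)$, so we may replace $\bar M$ by $(1+\sigma^2)I$. Then (7) is a rescaled matching polynomial. The $j$-th power sum of the roots of the matching polynomial counts closed walks of length $j$ at the roots of the path trees of $G$ [12]. To any fixed depth, these trees have degrees $(1-o(1))\Delta$. Since $w\Delta\to\sigma^2$, the limit is the law of $1+\sigma^2-2\sigma\cos\varphi$, where $2\cos\varphi$ follows the semicircle law.

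In Case II, suppose that $G[S]$ is a forest and $T$ is diagonal. By (7), $\mathbb E\det(T+M_{H'}(t))[S]$ is a sum over matchings with edge weight $-(w+a^2/(1-b)^2)=-b/(1-b)^2$. It therefore equals $\det(T+M_G(\sqrt b))[S]$. All but $o(n)$ connected sets of a given size induce trees. By Lemma 3.4, each power sum of the pseudo-eigenvalues thus agrees up to $o(n)$ with that of the eigenvalues of $M_G(\sqrt b)$. The limit is the law of $(1+\sigma^2-2\sigma\cos\varphi)/(1-b)$, where $2\sqrt{\Delta-1}\cos\varphi$ follows the Kesten–McKay law [21].

Since $\sigma<1$,

$$\log(1+\sigma^2-2\sigma\cos\varphi)=-\sum_{j\ge1}\frac{\sigma^j}j\,2\cos j\varphi.$$

Under the semicircle law, $2\cos j\varphi$ has mean $-1$ for $j=2$ and mean $0$ otherwise. Under the Kesten–McKay law, it has mean $-(\Delta-2)(\Delta-1)^{-j/2}$ for even $j$ and mean $0$ for odd $j$. So the mean logarithm of the limit law is $\sigma^2/2$ in Case I and $-\frac\Delta2\log(1-b)$ in Case II. In both cases this is the limit of $-\frac mn\log(1-b)$.

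Finally, $\frac1n\log f_{X^*}(x)=\frac1n\sum_i\log(x+\ell_i)$ with all $\ell_i>0$. On $[0,\infty)$ the function $\log(x+\ell)$ is continuous, bounded below, and larger than $\log\ell$. Weak convergence gives the stated bound. ∎

### 4.3 From the Expected Determinant to Typical Subgraphs

Lemmas 3.3 and 4.3 show that the positive definite outcomes contribute a large expected determinant. We now show that very rare outcomes cannot account for it.

Fix $x\in(0,1)$. Let $\phi(\ell)=\log(x+\ell)$ for $\ell\ge0$, and $\phi(\ell)=\log x+\ell/x$ for $\ell<0$. This function is $C^1$ and $1/x$-Lipschitz, and $\phi(\ell)\ge\log(x+\ell)$ for all $\ell>-x$. For a graph $J$ on $V$, define

$$\Xi(J)=\mathrm{tr}\,\phi(M_J(t))+|J|\log(1-t^2).$$

**Lemma 4.6.** *For large $n$, $\mathbb E\,e^{2\Xi(H)}\le e^{5xn}$.*

*Proof.* We first show that for each $K$ there is a $g$ such that $\Xi(J)\le2xn$ whenever $J$ has maximum degree at most $K$ and girth greater than $g$. The empty graph has $\Xi=n\log(1+x)\le xn$. We add the edges of $J$ one at a time.

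Suppose that $e=\{u,v\}$ joins two components of a forest $T$. Then $(xI+M_T)^{-1}[e]=\mathrm{diag}(g_u,g_v)$ with $g_u,g_v\le1$, since $M_T^{-1}$ has unit diagonal. By (2), adding $e$ multiplies $\det(xI+M_T)$ by

$$1+\frac{t^2}{1-t^2}(g_u+g_v-g_ug_v)\le\frac1{1-t^2}.$$

So in a forest, adding an edge does not increase $\Xi$.

For general $J$, choose a polynomial $P$ with $|P'-\phi'|\le\eta$ on an interval containing the spectra of all Bethe Hessians of maximum degree $K$. The increment of $\mathrm{tr}\,P(M)$ caused by $e$ depends only on a ball of bounded radius around $e$. That ball is a tree when $g$ is large. Applying Lidskii's inequality to $P-\phi$ in both the graph and the ball shows that $\Xi$ increases by at most $2\eta\|B_e(t)\|_*$. This is at most $x/K$ for small $\eta$, which proves the bound on $\Xi(J)$.

Now let $N_1=\sum_u(\deg_H u-K)_+$, and let $N_2$ be the largest number of edge-disjoint cycles of length at most $g$ in $H$. Deleting at most $N_1+gN_2$ edges from $H$ leaves a graph $J$ as above. Each edge changes $2\Xi$ by at most some $\beta=O(1/x)$, which does not depend on $K$ or $g$. Hence

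$$\mathbb E\,e^{2\Xi(H)}\le e^{4xn}\big(\mathbb E\,e^{2\beta N_1}\big)^{1/2}\big(\mathbb E\,e^{2\beta gN_2}\big)^{1/2}.$$

Each edge affects two degrees, so the generalized Hölder inequality [10] gives $\mathbb E\,e^{2\beta N_1}\le\prod_u(\mathbb E\,e^{4\beta(\deg_Hu-K)_+})^{1/2}$. The degrees are binomial with mean at most $C$, so this is at most $e^{xn}$ for large $K$. Fix such a $K$, and then $g$.

The expected number $\tau$ of cycles of length at most $g$ in $H$ is $o(n)$, and $\Pr[N_2\ge j]\le\tau^j/j!$. Thus $\mathbb E\,e^{2\beta gN_2}\le\exp(e^{2\beta g}\tau)=e^{o(n)}$. ∎

*Proof of Theorem 4.1(a).* Take $R$ from Lemma 4.3. Let $X=xI+M_H(t)+W+R$, and let $\mathcal E$ be the event $X\succ0$. By (5) and Lemmas 3.3 and 4.3,

$$\mathbb E\big[(1-t^2)^{|H|}\det X\cdot\mathbf 1_{\mathcal E}\big]\ge(1-b)^mf_{X^*}(x)\ge e^{-o(n)}.$$

On $\mathcal E$, Lidskii's inequality gives

$$(1-t^2)^{|H|}\det X\le\exp\big(\Xi(H)+\|W+R\|_*/x\big)=e^{\Xi(H)+o(n)}.$$

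By the Cauchy–Schwarz inequality and Lemma 4.6, $\Pr[\mathcal E]\ge e^{-5xn-o(n)}$.

Let $\Theta(H)=\min_{z\in[-1,1]^n}z^\top(M_H(t)+W)z$. On $\mathcal E$ we have $\Theta\ge-xn-|R|_1$. One edge changes $\Theta$ by at most $|B_e(t)|_1=O(1)$. So by (3), for each $\varepsilon>0$ there is a $c>0$, independent of $x$, with

$$\Pr[|\Theta-\mathbb E\Theta|\ge\varepsilon n]\le2e^{-cn}.$$

Choose $x<\min\{\varepsilon,c/6\}$. For large $n$, the event $\mathcal E$ then intersects the event $|\Theta-\mathbb E\Theta|<\varepsilon n$. Hence $\mathbb E\Theta\ge-2\varepsilon n$, and $\Theta\ge-3\varepsilon n$ w.h.p. Since $\varepsilon$ is arbitrary, (a) follows. ∎

### 4.4 Test Vectors

*Proof of Theorem 4.1(b).* Put $h=M_G(a)y$. For each directed edge of $G$, put $\mu_{u\to v}=(y_u-ay_v)/(1-a^2)$. All these entries are $O(1)$. By (1),

$$y_u=h_u+a\sum_{w}\mu_{w\to u},\qquad\mu_{u\to v}=h_u+a\sum_{w\ne v}\mu_{w\to u},$$

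where $w$ ranges over the neighbors of $u$ in $G$.

Let $\xi_e$ now indicate the event $e\in H$. We run the same recursion with $t\xi_e$ in place of its mean $a$. For a large constant $L$, set

$$\mu^0=\mu,\qquad\mu^{j+1}_{u\to v}=h_u+t\sum_{w\ne v}\xi_{uw}\mu^j_{w\to u},\qquad\tilde z_u=h_u+t\sum_w\xi_{uw}\mu^L_{w\to u}.$$

Let $z_u=\tilde z_u$ if the ball of radius $L+1$ around $u$ in $H$ has at most $K_0$ vertices, and let $z_u=0$ otherwise. The map $Z:y\mapsto z$ is linear and bounded in $\ell_\infty$.

*Computation on the tree.* First suppose that the $\xi_e$ are independent on the universal cover of $G$, and write $\mathbb E_T$ for the expectation. As the tree is revealed level by level, $\mu^j_{u\to v}$ is a martingale with mean $\mu_{u\to v}$. So $\mathbb E_T\tilde z_u=y_u$. The quantities $V^j=\mathbb E_T(\mu^{j+1}-\mu^j)^2$ satisfy

$$V^0_{u\to v}=bp\sum_{w\ne v}\mu_{w\to u}^2,\qquad V^{j+1}_{u\to v}=b\sum_{w\ne v}V^j_{w\to u}.$$

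Hence $V^j_{u\to v}=O(\sigma^{2j})$, and

$$\sum_u\mathrm{Var}_T\,\tilde z_u=bp\|\mu\|^2+b\sum_{j<L}\sum_{u\to v}V^j_{u\to v}\le\frac{bp\|\mu\|^2}{1-\sigma^2}.$$

Expanding gives $(1-a^2)\|\mu\|^2=y^\top D_Gy-2\|y\|^2+2y^\top h$. By (4) and the hypothesis on $y$, we have $y^\top h\le o(n)$. Since $a^2\le1/(\Delta-1)$, it follows that $\|\mu\|^2\le(\Delta-1)\|y\|^2+o(n)$. Therefore

$$\sum_u\mathbb E_T\tilde z_u^2\le\Big(1+\frac{p\sigma^2}{1-\sigma^2}\Big)\|y\|^2+o(n)=\frac{\|y\|^2}{1-\theta(\nu)}+o(n).$$

Next let $\partial=\mu^{L+1}-\mu^L$. If $\xi_{uv}=1$, then $\tilde z_u=\mu^{L+1}_{u\to v}+t\mu^L_{v\to u}$. Substituting into (1) gives

$$(M_H(t)\tilde z)_u=h_u-\frac t{1-t^2}\sum_v\xi_{uv}(\partial_{v\to u}-t\,\partial_{u\to v}).$$

The messages on an edge are independent of the indicator of that edge, and have bounded second moments. The Cauchy–Schwarz inequality therefore gives

$$\sum_u\mathbb E_T\,\tilde z_u(M_H(t)\tilde z)_u=y^\top M_G(a)y+O(\sigma^Ln).$$

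By (4), the three required estimates hold in expectation on the tree, with error as small a multiple of $n$ as we wish, once $L$ is large.

*Transfer to $H$.* Each of $z_u$, $z_u^2$ and $z_u(M_Hz)_u$ depends only on the ball of radius $L+2$ around $u$. Each is bounded by a polynomial in the size of that ball, uniformly in $K_0$, and the same is true with $\tilde z$ in place of $z$. Ball sizes are dominated by a branching process with $\mathrm{Bin}(\Delta,q)$ offspring, so all their moments are bounded. This has three consequences.

1. The truncation changes each expectation by an arbitrarily small amount when $K_0$ is large.
2. Explore $H$ and the percolated cover from $u$ using the same coins. The explorations agree unless some vertex of $G$ is reached twice. In Case I this has probability $O(q)$. In Case II it is impossible for all but $o(n)$ vertices $u$. So the expectations of the three sums differ from their tree values by $o(n)$.
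3. By the Efron–Stein inequality, each sum has variance $O(qm)=O(n)$.

Chebyshev's inequality completes the proof. The constants $L$ and $K_0$ depend only on $\varepsilon$, $\gamma$ and $C$. ∎

## 5 Spectral Clustering with Two Clusters

The algorithm knows $\Delta$ but not $p$. It has a small constant parameter $\delta>0$. We describe its first part for general $k$.

> **Procedure** $\mathrm{Embed}_k(H)$
>
> 1. Set $q=\min\{1,2|H|/(n\Delta)\}$. Take the least $j\ge0$ with $2^{-j}q\Delta\le1/\delta$. Keep each edge with probability $2^{-j}$, replace $q$ by $2^{-j}q$, and set $p=1-q$.
> 2. For $\nu=\delta^2,2\delta^2,\dots$, while $p<p_c(\nu)$, use Lemma 3.5 to look for a negative frame of size $k-1$ for
> $$T_\nu=N_\nu+\tfrac2n\mathbf 1\mathbf 1^\top+\delta(1-\theta(\nu))I.$$
> 3. At the first success, return the span $U$ of the frame and $\alpha=\sqrt{1-\theta(\nu)}$. If there is none, return arbitrary values.
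>
> **Procedure** $\mathcal{BSC}_2(H)$
>
> 1. Run $\mathrm{Embed}_2(H)$, and let $x$ be a unit vector spanning $U$.
> 2. Return a set containing each $u$ independently with probability $\frac12\big(1+\mathrm{clip}(2\alpha\sqrt n\,x_u)\big)$.

Let $S_G=\{u:\mathbf v_2(u)\ge0\}$ be the spectral partition of $G$. Let $\omega=1-\|\mathbf v_2\|_1/\sqrt n$, which equals $\frac12\|\mathbf v_2-\chi_{S_G}/\sqrt n\|^2$.

**Theorem 5.1.** *For all $\gamma,\varepsilon>0$ there is a $\delta>0$ with the following property. Suppose that Assumption 5.2 holds with $k=2$, and let $\theta=\theta(\nu_2)$. Then $\mathcal{BSC}_2$ runs in polynomial time, and for large $n$:*

- *(a) the vector $x$ computed from $G-F$ satisfies $\langle x,\mathbf v_2\rangle^2\ge1-\theta-\varepsilon$ w.h.p.;*
- *(b) $\mathbb E\,d_{\rm size}(\mathcal{BSC}_2(G-F),S_G)\le(\theta+2\omega(1-\theta)+\varepsilon)\,n$;*
- *(c) the $p$-average sensitivity of $\mathcal{BSC}_2$ is at most*
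$$\big(\min\{\theta+3\omega(1-\theta),\,2\sqrt\theta\}+\varepsilon\big)\,n.$$

If $\omega$ is bounded below $1/3$ and $\varepsilon$ is small, all three bounds are nontrivial throughout the range $p<p_c$.

### 5.1 Assumptions

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf v_2,\dots,\mathbf v_k$.

**Assumption 5.2.** For constants $k\ge2$ and $\gamma>0$:

- (i) $G$ satisfies Assumption 4.2(i);
- (ii) $\nu_{k+1}-\nu_k\ge\gamma$;
- (iii) every unit vector $\mathbf v$ in the range of $\Pi$ has $\|\mathbf v\|_1\ge\gamma\sqrt n$;
- (iv) $\zeta(\nu_k)$ is defined and $1-p\ge(1+\gamma)(1-p_c(\nu_k))$.

*Plausibility of the assumptions.* Condition (ii) makes the spectral embedding well defined. Condition (iii) excludes eigenvectors concentrated on $o(n)$ vertices. If $G$ has a bisection $S$ of conductance $\phi_0$, then $\chi_S^\top\mathcal L\chi_S\le2\phi_0n$, and hence $\omega\le2\phi_0/\nu_3$. So two good clusters of equal size give (iii) and make $\omega$ small. We do not need $\lambda_3=\Omega(\log n)$, and $G-F$ may have $\Omega(n)$ components.

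### 5.2 Average Sensitivity of $\mathcal{BSC}_2$

From here on, the constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $\gamma$.

**Lemma 5.3.** *Suppose that Assumption 5.2 holds and that $\delta$ is small. Let $\mathbf w$ be a fixed unit vector orthogonal to $\mathbf v_1,\dots,\mathbf v_k$. Then w.h.p. $\mathrm{Embed}_k(G-F)$ stops at some $\nu\in(\nu_2,\nu_k+\delta+3\delta^2]$, and every unit vector $x\in U$ satisfies*

$$(\nu-\nu_2)\|\Pi x\|^2\ge\delta\alpha^2+\langle x,\mathbf v_1\rangle^2+\tfrac\gamma2\langle x,\mathbf w\rangle^2.\tag{8}$$

*Moreover, $1-\theta(\nu_k)-O(\delta)\le\alpha^2\le1-\theta(\nu_2)+o(1)$.*

*Proof.* *Parameters.* Since $\mathrm{tr}\,\mathcal L\le n$, we have $\nu_{k+1}\le1+o(1)$. So $\nu_k\le1-\gamma+o(1)$, which gives $\zeta(\nu_k)=\Omega(\Delta)$ and $1-p_c(\nu_k)=O(1/\Delta)$. By (iv), $p_c(\nu_k)\ge\gamma/(1+\gamma)$. Also $\zeta'(\nu)=-\Delta/p_c(\nu)$. Hence for all $\nu\le\nu_k+2\delta$, Assumption 4.2(ii) holds with $\gamma/2$, and $\theta(\nu)\le\theta(\nu_k)+O(\delta)$.

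The estimate of $q$ is w.h.p. correct within a factor $1+o(1)$. So $j$ takes one of at most two deterministic values, and we may treat each separately. If $j\ge1$, the new $q$ is at least $1/(3\delta\Delta)$. Then Assumption 4.2(ii) still holds, and $\theta(\nu)$ increases to a value that is $O(\delta)$.

The error in $q$ changes $T_\nu$ by $o(n)$ in $|\cdot|_1$, which affects nothing below. Theorem 4.1 thus applies at each of the boundedly many grid points $\nu\le\nu_k+2\delta$, and $|T_\nu|_1=O(n)$ there.

*The procedure stops.* By (iii), the convex set $\Pi[-1,1]^n$ has support function at least $\gamma\sqrt n$ on unit vectors in the range of $\Pi$. So it contains $\gamma\sqrt n\,\mathbf v_i$ for $2\le i\le k$. Take a preimage in $[-1,1]^n$ and subtract its mean to obtain $\chi_i$.

Let $P$ be a polynomial within $\eta$ of $1$ on $[0,\nu_k]$ and within $\eta$ of $0$ on $[\nu_{k+1},2]$. Its degree and coefficients can be bounded in terms of $\gamma$ and $\eta$. Put $y_i=P(\mathcal L)\chi_i$. The absolute row sums of $\mathcal L$ are at most $2$, so $\|y_i\|_\infty=O(1)$. Also $y_i\perp\mathbf 1$ and $\|y_i-\gamma\sqrt n\,\mathbf v_i\|\le\eta\sqrt n$. For small $\eta$, every $y=\sum_is_iy_i$ with $\|s\|=1$ satisfies

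$$\|y\|^2\ge\gamma^2n/2,\qquad y^\top\mathcal Ly\le(\nu_k+\delta^2)\|y\|^2.$$

Take a grid point $\nu\in[\nu_k+\delta+2\delta^2,\nu_k+\delta+3\delta^2]$. Theorem 4.1(b), applied to a rescaling of $y$ with a sufficiently small $\varepsilon$, gives

$$(Zy)^\top T_\nu Zy\le(\nu_k+\delta^2-\nu+\delta)\|y\|^2+\delta^2\gamma^2n/4\le-\delta^2\gamma^2n/4.$$

This holds w.h.p. simultaneously on a fine finite net of unit vectors $s$. So the vectors $Zy_i$, rescaled into $[-1,1]^n$, form a $c$-negative frame for some $c=c(k,\gamma,\delta)>0$. We run Lemma 3.5 with this $c$. The procedure then stops at or before this grid point.

*The output is informative.* At each grid point up to that one,

$$Y=-\nu\,\mathbf v_1\mathbf v_1^\top-(\nu-\nu_2)\Pi+\tfrac\gamma2\mathbf w\mathbf w^\top\preceq\mathcal L-\nu I.$$

Every combination $x$ of the returned frame with unit coefficient vector has bounded entries and satisfies $x^\top T_\nu x\le-c'n$. By Theorem 4.1(a),

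$$x^\top Yx+2\langle x,\mathbf v_1\rangle^2+\delta\alpha^2\|x\|^2<0.$$

This inequality is homogeneous and $\nu\le1$, so it gives (8). It also forces $\nu>\nu_2$. The bounds on $\alpha$ follow because $\theta(\nu)$ is nondecreasing in both $\nu$ and $p$. ∎

*Proof of Theorem 5.1.* For $k=2$, Lemma 5.3 gives w.h.p.

$$\alpha^2=1-\theta\pm O(\delta),\qquad\langle x,\mathbf v_2\rangle^2\ge\frac{\alpha^2}{1+3\delta},\qquad\langle x,\mathbf v_1\rangle^2+\langle x,\mathbf w\rangle^2=O(\delta).$$

This proves (a). Replacing $x$ by $-x$ does not change the law of the output bipartition, so we assume that $\langle x,\mathbf v_2\rangle>0$.

Fix any set $S$, and let $c_S=|\langle\chi_S,\mathbf v_2\rangle|/\sqrt n$. Complementing $S$ if needed, assume that $\langle\chi_S,\mathbf v_2\rangle\ge0$. Choose $\mathbf w$ so that $\chi_S$ lies in the span of $\mathbf v_1,\mathbf v_2,\mathbf w$. Then $\langle x,\chi_S\rangle\ge(\alpha c_S-O(\sqrt\delta))\sqrt n$.

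Since $|y-\mathrm{clip}(y)|\le y^2/4$, the output $S'$ satisfies, in expectation over the rounding,

$$\mathbb E\langle\chi_{S'},\chi_S\rangle\ge2\alpha\sqrt n\,\langle x,\chi_S\rangle-\alpha^2n.$$

Therefore

$$\mathbb E\,d_{\rm size}(\mathcal{BSC}_2(G-F),S)\le\big(\theta+2(1-\theta)(1-c_S)+O(\sqrt\delta)\big)n.\tag{9}$$

This holds for every sequence of sets $S$, and hence uniformly in $S$. Taking $S=S_G$ proves (b).

For (c), the run on $G$ is the case $p=0$. Its vector $x_0$ and scale $\alpha_0$ satisfy $\|\alpha_0x_0-\mathbf v_2\|=O(\sqrt\delta)$ w.h.p. For every real $y$,

$$y\,\mathrm{clip}(2y)=\min\{2y^2,|y|\}\ge|y|-\tfrac14(1-|y|)^2.$$

Averaging over the entries $y$ of $\sqrt n\,\mathbf v_2$ shows that $S=\mathcal{BSC}_2(G)$ has $\mathbb E\,c_S\ge1-\frac32\omega-O(\sqrt\delta)$. Coupling the two runs independently and applying (9) gives the first bound.

For the second bound, couple the two rounding coins at each vertex optimally. The expected distance is then at most

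$$\sum_u\big|\mathrm{clip}(2\alpha\sqrt n\,x_u)-\mathrm{clip}(2\alpha_0\sqrt n\,x_{0,u})\big|\le2n\|\alpha x-\alpha_0x_0\|.$$

Finally, $\|\alpha x-\mathbf v_2\|^2=1+\alpha^2-2\alpha\langle x,\mathbf v_2\rangle\le\theta+O(\delta)$. ∎

*Remark.* The conclusions still hold if an adversary who sees $H$ inserts or deletes $o(|H|)$ edges before the algorithm runs. Such a change alters $T_\nu$ by only $o(n)$ in $|\cdot|_1$.

## 6 Spectral Clustering with $k$ Clusters

Let $\mathcal{BSC}_k$ run $\mathrm{Embed}_k$, and then apply a $\beta$-approximate $k$-means algorithm to the rows of an orthonormal basis of $U+\mathbb R\mathbf 1$.

**Theorem 6.1.** *Suppose that Assumption 5.2 holds and that $\delta$ is small. Let $\theta=\theta(\nu_k)$.*

*(a) W.h.p. every unit vector $x$ in the subspace $U$ computed from $G-F$ satisfies*
$$\|\Pi x\|^2\ge\frac{\delta}{\delta+\nu_k-\nu_2}\big(1-\theta-O(\delta)\big).$$

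*(b) Suppose also that $V$ has a partition into $k$ parts of equal size, each of conductance at most $\rho$. Then the expected distance of $\mathcal{BSC}_k(G-F)$ from this partition, and the $p$-average sensitivity of $\mathcal{BSC}_k$, are both*
$$O\big(\beta(\theta+\delta+\rho/\delta)\,n\big).$$
*The implied constant depends only on $\gamma$.*

Part (a) says that every principal angle between $U$ and the true embedding is bounded away from a right angle whenever $p$ is below $p_c(\nu_k)$.

### 6.1 Proof of Theorem 6.1

Part (a) follows from (8), since $\nu-\nu_2\le(1+3\delta)(\delta+\nu_k-\nu_2)$.

Part (b) is a standard rounding argument; compare [28]. Put $\eta=\theta+\delta+\rho/\delta$. We may assume that $\eta$ is small. Let $P^*$, $Q$ and $\hat Q$ be the orthogonal projections onto, respectively, the span of the indicators of the parts $S_j$, the span of $\mathbf v_1,\dots,\mathbf v_k$, and $U+\mathbb R\mathbf 1$. By (a), the last space has dimension $k$.

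Each indicator has Rayleigh quotient at most $\rho$. So $\nu_k\le2\rho$ and $\|P^*-Q\|_F^2\le2k\rho/\gamma$. By (a), $\|\hat Q-Q\|_F^2=O(k\eta)$.

The $k$-means cost of a partition into $k$ nonempty parts, with associated projection $P$, is $\frac12\|P-\hat Q\|_F^2$. So the output $\{A_i\}$ satisfies $\|P-P^*\|_F^2=O(\beta k\eta)$.

Let $u_{ij}=|A_i\cap S_j|/|A_i|$ and $v_{ij}=|A_i\cap S_j|/|S_j|$. Then

$$\sum_{i,j}v_{ij}(1-u_{ij})=\sum_{i,j}u_{ij}(1-v_{ij})=k-\mathrm{tr}\,PP^*=O(\beta k\eta).$$

The pairs with $u_{ij},v_{ij}>\frac12$ form a matching. Every other pair has $v_{ij}\le2v_{ij}(1-u_{ij})+2u_{ij}(1-v_{ij})$. Since $|S_j|=n/k$, only $O(\beta\eta n)$ vertices lie outside the matched intersections. This proves the first assertion. Applying it also with $p=0$ and using the triangle inequality proves the second. ∎

## 7 Sharpness of the Threshold

For growing degree, the converse follows from the impossibility theorem of Mossel, Neeman and Sly.

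**Theorem 7.1.** *Fix $\nu\in(0,1)$ and $c\in(0,1]$, and let $1-p=4c/(n(1-\nu)^2)$. For every algorithm $\mathcal A$, efficient or not, there are graphs satisfying Assumption 5.2(i)–(iii) with $k=2$ such that*

$$\nu_2\to\nu,\qquad\omega\to0,\qquad\frac{1-p}{1-p_c(\nu_2)}\to c,\qquad\mathbb E\,d_{\rm size}(\mathcal A(G-F),S_G)\ge(1-o(1))n.$$

*In particular, if $\mathbb E\,d_{\rm size}(\mathcal A(G),S_G)\le\varepsilon n$, then the $p$-average sensitivity of $\mathcal A$ is at least $(1-\varepsilon-o(1))n$.*

*Proof.* Draw $\chi\in\{\pm1\}^n$ uniformly. Join each pair $u,v$ independently with probability $(1+(1-\nu)\chi_u\chi_v)/4$, and put $\Delta=\lceil n/4+n^{2/3}\rceil$.

W.h.p. all degrees lie in $[(1-o(1))\Delta,\Delta]$, and $\mathcal L$ is within $o(1)$ in norm of $I-(\mathbf 1\mathbf 1^\top+(1-\nu)\chi\chi^\top)/n$. Hence $\nu_2\to\nu$, $\nu_3\to1$ and $|\langle\mathbf v_2,\chi\rangle|/\sqrt n\to1$. Also $1-p_c(\nu_2)\sim4/(n(1-\nu)^2)$.

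The graph $G-F$ is a two-community block model with edge probabilities $a_\pm/n$, where $a_\pm=c(1\pm(1-\nu))/(1-\nu)^2$. When $c=1$, we have $a_++a_->2$ and $(a_+-a_-)^2\le2(a_++a_-)$. Under these two conditions, no estimator is asymptotically correlated with $\chi$ [24]. The same holds for $c<1$, since an estimator can perform the additional deletions itself.

So the expected distance from $S_G$ is $(1-o(1))n$ on average over $G$, and therefore also for some $G$ with the properties above. The last assertion is the triangle inequality. ∎

## 8 Conclusions

For the nearly regular graphs considered here, the Fiedler vector can be recovered in polynomial time up to an explicit deletion probability $p_c$. Apart from an additive $\varepsilon$, the loss in squared correlation is at most the ratio of the odds of $p$ to the odds of $p_c$. For growing degree, the threshold is optimal in the worst case.

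We have not proved the matching lower bound for fixed $\Delta$, and we do not claim that $\theta$ is the least possible loss below the threshold. The constants in the algorithm are large. Irregular graphs, and bounded-degree graphs with many short cycles, remain open.

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 3.1

Let $g(x)=y^\top\Gamma_{xI+X}\,y$. The polynomial $f_X(x)(1+zg(x))$ is stable, so $\mathrm{Im}\,g(x)\le0$ whenever $\mathrm{Im}\,x>0$. Also $g(x)\sim\|y\|^2/x$ at infinity. A real rational function with these properties has the form stated in (1). The trace formula is the identity $\mathrm{tr}\,\Gamma_{xI+X}=f_X'(x)/f_X(x)$.

The polynomial of $X+yy^\top$ is $f_X(1+g)$. If $y$ is the coordinate vector of $u$, the polynomial of $X[V\setminus\{u\}]$ is $f_Xg$. Both interlacing statements now follow from (1), as does the fact that adding $yy^\top$ decreases no pseudo-eigenvalue. The pseudo-eigenvalues sum to $\mathrm{tr}\,\mathbb EX$, so adding $K\succeq0$ moves them by $\mathrm{tr}\,K$ in total. Splitting a general $K$ into its positive and negative parts proves (2).

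For (3), the positivity of $X+K$ follows from the previous paragraph, and $\Gamma\succeq0$ follows from (1). The derivative of $y^\top\Gamma y$ in a rank-one direction is nonpositive, by the inequality for multi-affine stable polynomials. ∎

### A.2 Proof of Lemma 3.2

By Lemma 3.1(3), $P$ is positive on the nonnegative orthant. Since it is multi-affine, $\Phi_i\ge0$ and $\Phi_{ij}\ge0$. Stability gives $C_{ij}\ge0$.

Normalize $P(0)=1$, and let $N=-\partial_3\Phi_{12}$ at $0$. At the point $(0,0,z)$, with $s=1+z\Phi_3$, we have

$$P=s,\qquad\partial_iP=s\Phi_i-zC_{i3}\quad(i=1,2),\qquad\partial_1\partial_2P=s\Phi_{12}-zN.$$

Hence for every real $z$,

$$0\le\partial_1P\,\partial_2P-P\,\partial_1\partial_2P=s^2C_{12}+sz(N-\Phi_1C_{23}-\Phi_2C_{13})+z^2C_{13}C_{23}.$$

The pairs $(s,z)$ cover all directions but one, so this quadratic form is positive semidefinite. Thus

$$|N-\Phi_1C_{23}-\Phi_2C_{13}|\le2\sqrt{C_{12}C_{13}C_{23}}.$$

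The upper bound in (1) follows from the AM–GM inequality. The lower bound follows in the same way, using $C_{12}\le\Phi_1\Phi_2$.

For (2), take $y_1,y_2$ to be orthonormal eigenvectors of $\Gamma_X[e]$. Then $\mathrm{def}_e(X)=C_{12}\ge0$ and $\Psi_e=\Phi_{12}\ge0$.

Next take $y_1,y_2$ to be the coordinate vectors of $e$, and add $K$ continuously, one rank-one term at a time. By (1), $\Psi_e$ is nonincreasing, and it decreases at most twice as fast as $\mathrm{tr}\,\Gamma[e]$. The same is true of $\det\Gamma[e]$, because $\Gamma[e]$ is nonincreasing and has norm at most $2$. So their difference changes at most twice as fast as $\mathrm{tr}\,\Gamma[e]$. ∎

### A.3 Proof of Lemma 3.5

First let $j=1$. Minimize $\langle T,X\rangle$ over $X\succeq0$ with $X_{uu}\le1$, to additive accuracy $cn/2$. If a $c$-negative vector exists, this gives $\langle T,X\rangle\le-cn/2$.

Draw $g\sim\mathcal N(0,X)$ and put $x_u=\mathrm{clip}(g_u/\Lambda)$. For a large constant $\Lambda$, we have $|\Lambda^2\,\mathbb Ex_ux_v-X_{uv}|\le c/(4C)$ for all $u,v$. So $\mathbb E\,x^\top Tx\le-cn/(4\Lambda^2)$. Since $x^\top Tx\ge-Cn$ always, we have $x^\top Tx\le-cn/(8\Lambda^2)$ with constant probability. Repeat $\log n$ times, and return a vector only if it passes this test.

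For general $j$, suppose that we have found $T$-orthogonal vectors $x_1,\dots,x_i\in[-1,1]^n$ with $i<j$ and $x_l^\top Tx_l\le-\Omega(n)$ for each $l$. Define

$$Px=x-\sum_l\frac{x_l^\top Tx}{x_l^\top Tx_l}\,x_l,\qquad\text{so that}\qquad P^\top TP=T-\sum_l\frac{Tx_lx_l^\top T}{x_l^\top Tx_l}.$$

The map $P$ is bounded in $\ell_\infty$, and $|P^\top TP|_1=O(n)$.

Some combination $z$ of the assumed frame, with unit coefficient vector, is $T$-orthogonal to $x_1,\dots,x_i$. Then $Pz=z$, so $z/\sqrt j$ is a $(c/j)$-negative vector for $P^\top TP$. Apply the case $j=1$ to this matrix to obtain $x$, and let $x_{i+1}$ be $Px$ rescaled into $[-1,1]^n$. After $j$ steps, the vectors are $T$-orthogonal and form a $c'$-negative frame. ∎
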